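\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ran}{ran}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
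\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hb}{\hat{\mathbf{b}}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hy}{\hat{\mathbf{y}}}
\newcommand{\hz}{\hat{\mathbf{z}}}

\title{A short convergence proof for a decentralised forward-backward-type algorithm with local step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a network of agents seeks a zero of a sum of monotone operators, with each agent holding one set-valued and one Lipschitz continuous summand. Tam, Timms and Zhang gave a decentralised algorithm for this task and proved that it converges weakly whenever each agent's step size is below $1/(8L_i)$, where $L_i$ is that agent's Lipschitz constant. Their proof lifts the problem to a three-operator inclusion and invokes a convergence theorem of Rieger and Tam. We prove the full theorem directly. Inverting the communication matrix replaces the lifting, and one triangle inequality, used twice, replaces the construction of a Lyapunov function. Beyond basic Hilbert space theory, we use only the existence of resolvents and Opial's lemma.
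\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $N$ agents, placed at the nodes of a connected graph, wish to
\begin{equation}\label{eqn:inclusion}
\text{find } x\in\cH \text{ such that } 0\in\sum_{i=1}^N (A_i+B_i)(x),
\end{equation}
where $\cH$ is a real Hilbert space. Agent $i$ holds a maximally monotone operator $A_i:\cH\rightrightarrows\cH$ and a monotone $L_i$-Lipschitz continuous operator $B_i:\cH\to\cH$, and exchanges data only with its neighbours. The motivating examples are convex-concave min-max problems, in which $B_i$ need not be cocoercive.

For cocoercive $B_i$, one can use \emph{PG-EXTRA}~\cite{pgextra}, whose step size is shared by all agents and depends on the graph. Malitsky and Tam~\cite{mt_minmax} dispensed with cocoercivity by reflecting the forward term, and the \emph{NIDS} algorithm of Li, Shi and Yan~\cite{nids} made the step sizes local. Tam, Timms and Zhang~\cite{ttz} obtained both improvements at once with the iteration
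\begin{equation}\label{eqn:iteration}
\left\{\begin{aligned}
\bv^k &= 2B(\by^k)-B(\by^{k-1}),\\
\bz^{k+1} &= \bz^k-\bx^k+\Wt\big(2\bx^k-\bx^{k-1}-\Lambda(\bv^k-\bv^{k-1})\big),\\
\bx^{k+1} &= J_{\Lambda A}(\bz^{k+1}),\\
\by^{k+1} &= \bx^k+\bz^{k+1}-\bz^k.
\end{aligned}\right.
\end{equation}
Here $A$ and $B$ act on $\cH^N$ by applying $A_i$ and $B_i$ to the $i$th component, $\Lambda=\mathrm{diag}(\alpha_1,\dots,\alpha_N)$ holds the step sizes, $J_{\Lambda A}=(I+\Lambda A)^{-1}$, and the matrix $\Wt$ represents a round of communication. Their main result \cite[Thm.~3.4]{ttz} is that \eqref{eqn:iteration} converges weakly if $0<\alpha_i<1/(8L_i)$ for all $i$.

The only proof of this result that we know is the original one, which has three layers.
\begin{enumerate}
\item \emph{A lifting.} With the help of five auxiliary results and two operator square roots, \eqref{eqn:inclusion} is recast as a three-operator inclusion with auxiliary variables and normal cones. The \emph{backward-forward-reflected-backward} method of Rieger and Tam~\cite{rt} is applied to it, the resolvent of a composite operator is computed, and variables are eliminated until \eqref{eqn:iteration} appears. The same reformulation is used in the later work \cite[Lem.~5.1]{nnt}.
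\item \emph{A Lyapunov function.} Convergence is then quoted from \cite[Thm.~3]{rt}. The proof of that theorem constructs a four-term Lyapunov function with tuned coefficients, and needs separate estimates to show that it decreases and that it is bounded below.
\item \emph{A maximality argument.} In that proof, weak cluster points are identified through the maximal monotonicity of a sum and the closedness of the graph of a block operator.
\end{enumerate}

We give a proof that needs none of these layers. For the first, we apply $\Wt^{-1}$ to \eqref{eqn:iteration}, after which the iteration telescopes. For the second, we arrange the energy inequality so that its boundary term and its error term have the same form. One estimate then bounds them, respectively, by $8L$ times the largest squared distance to a solution so far and, after summation, by $8L$ times the sum of the squared steps, where $L=\max_i\{\alpha_iL_i\}$. Both can be absorbed when $8L<1$. For the third, we test monotonicity at two explicit points.

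The contribution lies in the first two devices, and the other ingredients have precedents. The weighted norm, and the quantity $\bx^k-\bz^{k+1}-\Lambda\bv^k$ as a dual variable, come from the analysis of NIDS \cite[\S3]{nids}, where that variable is measured using a pseudoinverse. Our energy inequality is a rearranged form of \cite[Lem.~1]{rt}, which builds on~\cite{mt_frb}, and our bound on $\|\by^k-\by^{k-1}\|$ also appears in~\cite{rt}. The passage to the limit is a form of Minty's monotonicity argument; see \cite{bauschke,svaiter} for closedness results of this kind and their use in splitting methods. All of these steps are proved below.

Section~\ref{sec:prelim} fixes the notation and inverts $\Wt$. Section~\ref{sec:main} states the algorithm and proves the convergence theorem. Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}
Bold letters denote elements $\bx=(x_1,\dots,x_N)$ of $\cH^N$, on which $N\times N$ matrices act blockwise. Given step sizes $\alpha_1,\dots,\alpha_N>0$, we always equip $\cH^N$ with the scalar product
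\[
\ip{\bx}{\by}=\sum_{i=1}^N\frac{1}{\alpha_i}\ip{x_i}{y_i}_{\cH}
\]
and its norm $\|\cdot\|$. This norm is equivalent to the usual one, so weak convergence, written $\rightharpoonup$, is unaffected. The \emph{diagonal subspace} and its orthogonal complement are
\[
\cD=\{(x,\dots,x)\mid x\in\cH\},\qquad \cD^\perp=\{\Lambda\bp\mid p_1+\dots+p_N=0\}.
\]
On $\cH^N\times\cH^N$ we use the norm given by $\|(\bz,\bu)\|^2=\|\bz\|^2+\|\bu\|^2$.

\subsection{Mixing matrices}
\begin{definition}[Mixing matrix \cite{extra}]
A symmetric matrix $W\in\mathbb{R}^{N\times N}$ is a \emph{mixing matrix} for a connected graph if its nonzero off-diagonal entries lie on edges, its eigenvalues lie in $(-1,1]$, and $\ker(I-W)$ is spanned by $(1,\dots,1)^\top$.
\end{definition}

With $W$ a mixing matrix and $\|\cdot\|_2$ the spectral norm, the matrix in \eqref{eqn:iteration} is
\begin{equation}\label{eqn:Wt}
\Wt=I-\frac{\beta}{2}\Lambda(I-W),\qquad\text{where }\beta>0\text{ and }\frac{\beta}{2}\big\|\Lambda^{1/2}(I-W)\Lambda^{1/2}\big\|_2<1.
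\end{equation}

\begin{lemma}\label{lem:K}
The matrix $\Wt$ is invertible, and $\Wt^{-1}=I+K^2$ for a bounded self-adjoint operator $K$ on $\cH^N$ with $\ker K=\cD$ and $\ran K=\cD^\perp$.
\end{lemma}
\begin{proof}
The operator $S=I-\Wt$ has kernel $\cD$, and it is self-adjoint because the matrix $\Lambda^{-1}S$ is symmetric. As a matrix, $S$ is similar to $\frac{\beta}{2}\Lambda^{1/2}(I-W)\Lambda^{1/2}$, which is positive semidefinite with norm less than one. Hence $\cH^N$ is the orthogonal sum of finitely many eigenspaces of $S$, with eigenvalues $\sigma\in[0,1)$. Let $K$ act on each of them as multiplication by $\sqrt{\sigma/(1-\sigma)}$.
\end{proof}

\subsection{Operators and weak convergence}
We abbreviate
\[
J=J_{\Lambda A},\qquad F=\Lambda B,\qquad L=\max_i\{\alpha_iL_i\}.
\]
The weights in the scalar product cancel $\Lambda$, so $\Lambda A$ and $F$ are monotone. Comparing components shows that $F$ is $L$-Lipschitz continuous. By Minty's theorem~\cite{minty}, each $(I+\alpha_iA_i)^{-1}$ is single-valued and everywhere defined, and hence so is $J$. As $\bx=J(\bz)$ means that $\bz-\bx\in\Lambda A(\bx)$, monotonicity of $\Lambda A$ reads
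\begin{equation}\label{eqn:monotone}
\ip{(\bz-\bx)-(\bz'-\bx')}{\bx-\bx'}\geq0\qquad\text{whenever }\bx=J(\bz),\ \bx'=J(\bz').
\end{equation}
The two vectors in this scalar product add up to $\bz-\bz'$, so both $I-J$ and $J$ are nonexpansive.

\begin{lemma}[Opial {\cite[Lem.~2.47]{bc}}]\label{lem:opial}
Let $\{\bw^k\}$ be a sequence in a real Hilbert space, and let $\Omega$ be a nonempty subset that contains every weak sequential cluster point of $\{\bw^k\}$. If $\|\bw^k-\bw\|$ converges for each $\bw\in\Omega$, then $\{\bw^k\}$ converges weakly to a point of $\Omega$.
\end{lemma}

\section{A direct convergence analysis}\label{sec:main}
Algorithm~\ref{alg:main} records the method of~\cite{ttz} together with its initialisation.

\begin{algorithm}[!ht]
\caption{The method of Tam, Timms and Zhang \cite[Alg.~1]{ttz}.}\label{alg:main}
Take step sizes $\alpha_1,\dots,\alpha_N>0$, a matrix $\Wt$ as in \eqref{eqn:Wt}, and any $\by^0,\bz^0\in\cH^N$\;
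Set $\bv^0=B(\by^0)$ and $\bx^0=J_{\Lambda A}(\bz^0)$\;
Set $\by^1=2\bx^0-\bz^0-\Lambda\bv^0$, $\bz^1=\by^1+\bz^0-\bx^0$ and $\bx^1=J_{\Lambda A}(\bz^1)$\;
\For{$k\geq1$}{Compute $\bv^k$, $\bz^{k+1}$, $\bx^{k+1}$ and $\by^{k+1}$ from \eqref{eqn:iteration}\;}
\end{algorithm}

Put $\by^{-1}=\by^0$, so that the first and last lines of \eqref{eqn:iteration} also hold for $k=0$. For the analysis only, we introduce the running sum
\begin{equation}\label{eqn:u}
\bu^0=-K\by^1,\qquad \bu^{k+1}=\bu^k+K\by^{k+1}\quad\forall k\geq0.
\end{equation}
We will apply Opial's lemma to the sequence $\bw^k=(\bz^k,\bu^k)$ and the set
\[
\Omega=\big\{(\bz,\bu)\in\cH^N\times\cH^N \;\big|\; \bx=J(\bz)\text{ satisfies } K\bx=0\text{ and }\bx-\bz-K\bu=F(\bx)\big\}.
\]
The first lemma telescopes the iteration and relates $\Omega$ to \eqref{eqn:inclusion}.

\begin{lemma}\label{lem:telescope}
\leavevmode
\begin{enumerate}[(i)]
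\item For all $k\geq0$, the iterates of Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eqn:z}
\bx^k-\bz^{k+1}-K\bu^{k+1}=2F(\by^k)-F(\by^{k-1}).
\end{equation}
\item The points $J(\bz)$ with $(\bz,\bu)\in\Omega$ are exactly the points $(x,\dots,x)$ for which $x$ solves \eqref{eqn:inclusion}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We must show that $K\bu^{k+1}=\bx^k-\bz^{k+1}-\Lambda\bv^k$. Both sides vanish for $k=0$. For $k\geq1$, the second and fourth lines of \eqref{eqn:iteration} give $\Wt^{-1}\by^{k+1}=2\bx^k-\bx^{k-1}-\Lambda(\bv^k-\bv^{k-1})$. Thus
\[
K\bu^{k+1}-K\bu^k=\Wt^{-1}\by^{k+1}-\by^{k+1}=(\bx^k-\bz^{k+1}-\Lambda\bv^k)-(\bx^{k-1}-\bz^k-\Lambda\bv^{k-1}),
\]
and the claim follows by induction.

(ii) The condition $K\bx=0$ says that $\bx=(x,\dots,x)$. Such an $x$ solves \eqref{eqn:inclusion} if and only if $\ba+F(\bx)\in\cD^\perp=\ran K$ for some $\ba\in\Lambda A(\bx)$. In terms of $\bz=\bx+\ba$, this says that $\bx=J(\bz)$ and $\bz-\bx+F(\bx)=-K\bu$ for some $\bu$.
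\end{proof}

The second lemma contains the main estimate.

\begin{lemma}\label{lem:energy}
Suppose that $8L<1$ and $\bw=(\bz,\bu)\in\Omega$. Then the distances $r_k=\|\bw^k-\bw\|$ converge, and the steps $d_k=\|\bw^k-\bw^{k-1}\|$ are square summable.
\end{lemma}
\begin{proof}
Let $\bx=J(\bz)$, and denote the deviations from this solution by
\[
\hx^k=\bx^k-\bx,\quad \hy^k=\by^k-\bx,\quad \hz^k=\bz^k-\bz,\quad \hu^k=\bu^k-\bu,\quad \hb^k=F(\by^k)-F(\bx).
\]
Set
\[
c_k=2\ip{\hb^{k-1}}{\hy^k},\qquad e_k=2\ip{\hb^{k-1}-\hb^{k-2}}{\hy^k-\hy^{k-1}},\qquad m_k=2\ip{\hb^k}{\hy^k},
\]
and note that $m_k\geq0$ because $F$ is monotone.

\emph{The energy inequality.} We have $\hy^{k+1}=\hx^k+\hz^{k+1}-\hz^k$ and, since $K\bx=0$, also $\hu^{k+1}-\hu^k=K\hy^{k+1}$. Therefore
\begin{equation}\label{eqn:energy}
\begin{aligned}
r_k^2-r_{k+1}^2-d_{k+1}^2
&=2\ip{\hz^k-\hz^{k+1}}{\hz^{k+1}}+2\ip{\hu^k-\hu^{k+1}}{\hu^{k+1}}\\
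&=2\ip{\hz^k-\hx^k}{\hx^k}+2\ip{\hx^k-\hz^{k+1}-K\hu^{k+1}}{\hy^{k+1}}\\
&\geq2\ip{2\hb^k-\hb^{k-1}}{\hy^{k+1}}\\
&=c_{k+1}-c_k+e_{k+1}+m_k,
\end{aligned}
\end{equation}
where the inequality uses \eqref{eqn:monotone} for the first term, and \eqref{eqn:z} with the definition of $\Omega$ for the second.

\emph{One estimate, used twice.} Observe that $\by^k=\bz^k-(I-J)(\bz^{k-1})$ for $k\geq1$, and that $\bx=\bz-(I-J)(\bz)$. As $I-J$ is nonexpansive, the triangle inequality gives
\begin{equation}\label{eqn:triangle}
\|\by^k-\bx\|\leq r_k+r_{k-1},\qquad \|\by^k-\by^{k-1}\|\leq d_k+d_{k-1}\qquad\forall k\geq2.
\end{equation}
Let $R_k=\max\{r_0,\dots,r_k\}$. Since $F$ is $L$-Lipschitz continuous, for $k\geq3$ we obtain
\begin{equation}\label{eqn:bounds}
\begin{aligned}
|c_k|&\leq2L(r_k+r_{k-1})(r_{k-1}+r_{k-2})\leq8LR_k^2,\\
|e_k|&\leq2L(d_k+d_{k-1})(d_{k-1}+d_{k-2})\leq2L(d_k^2+2d_{k-1}^2+d_{k-2}^2).
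\end{aligned}
\end{equation}

\emph{Absorption.} Sum \eqref{eqn:energy} over $k=2,\dots,n-1$ and insert \eqref{eqn:bounds}. With $C=R_2^2+|c_2|+d_1^2+d_2^2$, this yields
\begin{equation}\label{eqn:summed}
r_n^2+\sum_{k=3}^n\big((1-8L)d_k^2+m_{k-1}\big)\leq C+8LR_n^2\qquad\forall n\geq0,
\end{equation}
the cases $n\leq2$ being trivial. The right-hand side is nondecreasing in $n$, so $R_n^2\leq C+8LR_n^2$, that is, $R_n^2\leq C/(1-8L)$. By \eqref{eqn:summed} and \eqref{eqn:bounds}, the series $\sum d_k^2$, $\sum m_k$ and $\sum|e_k|$ therefore converge.

Finally, $\{\hb^k\}$ is bounded and $\by^k-\by^{k-1}\to0$ by \eqref{eqn:triangle}, so $c_k=m_{k-1}+2\ip{\hb^{k-1}}{\by^k-\by^{k-1}}\to0$. The bounded sequence $r_k^2+c_k+\sum_{j>k}|e_j|$ is nonincreasing by \eqref{eqn:energy}. Hence it converges, and so does $r_k$.
\end{proof}

We can now prove \cite[Thm.~3.4]{ttz}.

\begin{theorem}\label{thm:main}
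For $i=1,\dots,N$, let $A_i$ be maximally monotone, let $B_i$ be monotone and $L_i$-Lipschitz continuous, and let $0<\alpha_i<1/(8L_i)$. If \eqref{eqn:inclusion} has a solution, then the iterates of Algorithm~\ref{alg:main} satisfy
\begin{enumerate}[(i)]
\item $\bz^k\rightharpoonup\bz^*$ for some $\bz^*\in\cH^N$,
\item $\bx^k\rightharpoonup\bx^*$ and $\by^k\rightharpoonup\bx^*$, where $\bx^*=J_{\Lambda A}(\bz^*)$, and
\item $\bx^*=(x^*,\dots,x^*)$ for a solution $x^*$ of \eqref{eqn:inclusion}.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $8L<1$, and $\Omega\neq\varnothing$ by Lemma~\ref{lem:telescope}(ii). By Lemma~\ref{lem:energy}, $\bw^{k+1}-\bw^k\to0$ and $\{\bw^k\}$ is bounded, and hence so is $\{\bx^k\}$. From $\by^{k+1}-\bx^k=\bz^{k+1}-\bz^k$ and \eqref{eqn:triangle}, the distances from $\bx^k$ to $\by^{k+1}$, $\by^k$ and $\by^{k-1}$ all tend to zero. Thus \eqref{eqn:u} and \eqref{eqn:z} give the strong limits
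\begin{equation}\label{eqn:residual}
K\bx^k\to0,\qquad \bg^k:=\bz^k-\bx^k+F(\bx^k)+K\bu^k\to0.
\end{equation}

We claim that if $(\bx^k,\bz^k,\bu^k)\rightharpoonup(\bx,\bz,\bu)$ along a subsequence, then $\bx=J(\bz)$ and $(\bz,\bu)\in\Omega$. By \eqref{eqn:residual}, $K\bx=0$ and $F(\bx^k)\rightharpoonup\bb:=\bx-\bz-K\bu$ along this subsequence. Let $\bh=\bb-F(\bx)$, and take the test points $\bp=J(\bz)$ and $\bq=\bx+\bh$. By \eqref{eqn:monotone} and monotonicity of $F$,
\[
0\leq\ip{(\bz^k-\bx^k)-(\bz-\bp)}{\bx^k-\bp}+\ip{F(\bx^k)-F(\bq)}{\bx^k-\bq}.
\]
When the right-hand side is expanded, the terms in which both factors depend on $k$ add up to
\[
\ip{\bz^k-\bx^k+F(\bx^k)}{\bx^k}=\ip{\bg^k}{\bx^k}-\ip{\bu^k}{K\bx^k}\to0=\ip{\bz-\bx+\bb}{\bx}.
\]
We may therefore replace every sequence in the inequality by its weak limit, which gives
\[
0\leq-\|\bx-\bp\|^2-\ip{\bh+F(\bx)-F(\bx+\bh)}{\bh}\leq-\|\bx-\bp\|^2-(1-L)\|\bh\|^2.
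\]
Hence $\bx=\bp$ and $\bh=0$, which proves the claim.

Since $\{\bx^k\}$ is bounded, the claim shows that every weak sequential cluster point of $\{\bw^k\}$ lies in $\Omega$. Lemmas~\ref{lem:opial} and~\ref{lem:energy} then give $\bw^k\rightharpoonup(\bz^*,\bu^*)\in\Omega$, which proves (i). By the claim again, $\bx^*=J(\bz^*)$ is the only weak sequential cluster point of $\{\bx^k\}$. Together with $\by^k-\bx^k\to0$, this proves (ii). Lemma~\ref{lem:telescope}(ii) gives (iii).
\end{proof}

\begin{remark}
One can read \eqref{eqn:u} and \eqref{eqn:z} as the method of~\cite{rt} with the skew linear map $(\by,\bu)\mapsto(K\bu,-K\by)$ as its third operator, in the spirit of the monotone-plus-skew model of~\cite{skew}. The proof does not use this reading, but it explains why the step sizes do not depend on the graph. The network enters only through $K$, and $K$ cancels in \eqref{eqn:energy}.
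\end{remark}

\begin{remark}[The step size constant]\label{rem:constant}
The proof shows where the factor $8=2\cdot2^2$ comes from: each bound in \eqref{eqn:triangle} has two terms, and is used for both factors of a product. If every $A_i$ is zero, then $I-J=0$ and the terms $r_{k-1}$ and $d_{k-1}$ drop out of \eqref{eqn:triangle}. Then $|c_k|\leq2LR_k^2$ and $|e_k|\leq L(d_k^2+d_{k-1}^2)$, so the same proof gives Theorem~\ref{thm:main} for $\alpha_i<1/(2L_i)$.

For general $A_i$, convergence can already fail at $\alpha_i=1/(6L_i)$. Take $N=1$, $\cH=\mathbb{R}$, $B_1=I$ and $\alpha_1=1/6$, and let $A_1$ be the normal cone of $\{0\}$. Then $x^k=0$, and \eqref{eqn:iteration} becomes $6y^{k+1}=-2y^k+3y^{k-1}-y^{k-2}$. In other words, $t_k=6y^{k+1}-4y^k+y^{k-1}$ satisfies $t_k=-t_{k-1}$. Starting from $y^0=0$ and $z^0=-1$ gives $t_k=6(-1)^k$, so $\{y^k\}$ does not converge.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
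We proved the convergence theorem of Tam, Timms and Zhang under its original hypotheses by working directly with the iterates. The argument consists of a telescoping identity, one summed energy inequality and one passage to the weak limit, and it relies on no convergence theorem for another splitting method. By Theorem~\ref{thm:main} and Remark~\ref{rem:constant}, the largest constant $\kappa$ for which $\alpha_i<\kappa/L_i$ always ensures convergence lies between $1/8$ and $1/6$. We have not determined its value.

\end{document}
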